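\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\newcommand{\gc}[1]{\textsc{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\env}{\widehat{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\title{Decompositions of Global Cost Functions\\ that Preserve the Rounded VAC Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global cost function can be propagated by replacing it with a network of small cost functions. Allouche et al.\ proved that Virtual Arc Consistency (VAC) gives the same lower bound after this replacement when the network is Berge-acyclic. We determine which integer-valued global cost functions have a polynomial decomposition, of any shape, on which every VAC closure loses at most a constant $\eps<1$, whatever unary costs are added. With integer unary costs, rounding the bound then gives the optimum. Our decompositions may use rational costs and a negative constant.

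Such a decomposition exists if and only if a linear program constructible in polynomial time approximates the convex envelope of the function within a constant smaller than $1$. When the function takes infinite values, its feasible tuples must also lift to integer points of this program. The same condition holds with Optimal Soft Arc Consistency in place of VAC, and binary networks suffice. This gives decompositions for soft \gc{Grammar}, \gc{AllDifferent} and \gc{GCC}. We also show that \gc{AllDifferent} needs both the rounding and the negative constant, and that some tractable projection-safe cost functions have no such decomposition.
\end{abstract}

\section{Introduction}

In a Cost Function Network (CFN), one minimizes a sum of cost functions over discrete variables. Solvers obtain lower bounds by moving costs between these functions with Equivalence Preserving Transformations (EPTs). Global cost functions, whose arity is unbounded, cannot be stored as tables. They need either a dedicated algorithm or a decomposition into a network of bounded arity. A decomposition lets the solver reuse its generic propagation, but it may weaken the bound.

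Allouche et al.~\cite{All16} studied both options. They showed that functions described by a polynomial filtering DAG are \emph{tractable projection-safe}: they can still be minimized in polynomial time after unary EPTs. For decompositions, they proved that Virtual Arc Consistency (VAC) reaches the same bound on a \emph{Berge-acyclic} network as on the global cost function it replaces~\cite[Section~7.2]{All16}. Both conditions are sufficient ones. The second does not apply to their decompositions of soft \gc{Grammar} and soft \gc{AllDifferent}, which contain cycles.

Other results give parts of the picture. VAC is exact on submodular networks~\cite{Cooper10,Werner07}. Dlask and Werner~\cite{DW20} exhibit further linear programs on which the related fixed points of coordinate descent are optimal, and note that their examples all reduce to maximum flow. Lee, Leung and Shum~\cite{LLS14} propagate global cost functions by solving linear programs, and Montalbano et al.~\cite{MGK25} adapt VAC to linear constraints. Pr\r{u}\v{s}a and Werner~\cite{PW15} show that any polytope can be represented in the linear relaxation behind Optimal Soft Arc Consistency (OSAC). A VAC closure, however, need not be optimal for this relaxation. On the negative side, Bessiere et al.~\cite{BKNW09} prove that no polynomial decomposition lets classical arc consistency fully propagate \gc{AllDifferent}.

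In this paper, we replace Berge-acyclicity by a necessary and sufficient condition. We consider functions with integer or infinite values, and allow decompositions to use rational costs and a negative constant. We call a decomposition \emph{VAC-tight within $\eps<1$} if, for all unary costs on the original variables, every VAC closure gives a bound within $\eps$ of the optimum. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}) is that a polynomial decomposition of this kind exists exactly when a polynomial linear program approximates the convex envelope of the function within a constant smaller than $1$. For functions with infinite values, the program must in addition have an integer point above each feasible tuple. As a consequence, any OSAC-tight decomposition can be turned into a VAC-tight one, with a polynomial increase in size and an arbitrarily small increase in error.

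The resulting class contains the Berge-acyclic decomposable functions, the functions with a polynomial filtering DAG built from $\min$ and $\oplus$, and the usual flow-based functions. It is strictly larger than the first two classes, and strictly smaller than the class of tractable projection-safe functions. For \gc{AllDifferent}, we prove that neither the error nor the negative constant can be removed.

The proof starts from a classical idea: a small perturbation of the costs keeps coordinate methods from stalling~\cite{Bertsekas88}, and a strongly convex one makes the dual smooth~\cite{Nesterov05}. The difficulty is that a general linear program needs exponential precision, while arc consistency only sees small domains. We write each number with digits confined to a window, and use the shifting technique~\cite{HM85} to obtain a short list of windows that always contains a suitable one. The construction is polynomial but large, and we make no claim on the speed of VAC algorithms applied to it.

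Section~\ref{s:back} fixes the notation. Section~\ref{s:form} defines tight decompositions and linear formulations, and proves necessity. Section~\ref{s:lin} shows how to make VAC handle a system of linear equations. Section~\ref{s:main} derives the characterization. Section~\ref{s:rel} compares it with the earlier classes and gives the lower bounds. Section~\ref{s:conc} concludes.

\section{Background}\label{s:back}

\subsection{Cost Function Networks}

A \emph{network} $N$ consists of variables $v$ with finite domains $D(v)$ and a finite family of cost functions, given as tables with entries in $\Q\cup\{\infty\}$. Real entries are also used inside proofs. The cost of an assignment is the ordinary sum of these functions, so the intolerable cost $\top$ is $\infty$. A \emph{constraint} is a function with values in $\{0,\infty\}$. Every variable has a unary function, null by default, and there is a constant function $W_\varnothing$. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

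Moving the minimum of each function into $W_\varnothing$ makes all other functions non-negative. Our networks are therefore the rational CFNs of~\cite{Cooper10}, except that \emph{$W_\varnothing$ may be negative}.

\subsection{EPTs and soft arc consistencies}

The net effect of a collection of unary EPTs is described by \emph{prices}. These are maps $p_{f,v}:D(v)\to\R$, one for each function $f$ and each variable $v$ in its scope, with $\sum_f p_{f,v}=0$ for every $v$. They replace $f$ by $f^p=f+\sum_v p_{f,v}$. After projection of the minima, $W_\varnothing$ becomes
\[
\sum_f \min f^p ,
\]
which we call the \emph{value} of $p$. The resulting network is VAC when the constraint network formed by its zero-cost tuples has a non-empty arc consistent closure~\cite{Cooper10}. We use this definition in the following form.

\begin{definition}[Witness]
A \emph{witness} of $N$ consists of prices $p$ with a finite value and non-empty sets $\act(v)\subseteq D(v)$ of \emph{active} values, such that the following holds. For every function $f$, every $v$ in its scope and every $a\in\act(v)$, some tuple of active values minimizes $f^p$ and assigns $a$ to $v$. Such a tuple is a \emph{support}.
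\end{definition}

The bounds of the VAC closures of $N$ are the values of its witnesses.\footnote{EPTs that move an infinite cost add nothing. If there are $T$ of them, let the $i$th move $\Omega^{T+1-i}$ instead. For $\Omega$ large, finite entries are unchanged and infinite entries remain positive.}

A \emph{fractional solution} gives a probability distribution to the values of each variable and to the finite-cost tuples of each function, with matching marginals. Its cost is the sum of the expected costs. Prices cancel in this sum, so it is at least the value of any prices. The \emph{OSAC bound} is the least cost of a fractional solution, or $\infty$ if there is none. When finite, it equals the largest value of any prices, by linear programming duality~\cite{Cooper10,Werner07}.

\subsection{Global Cost Functions and Decompositions}

Throughout, $W$ is an instance of a global cost function, with a scope $S$ of variables $x_i$ and values in $\{0,\ldots,M\}\cup\{\infty\}$. The bound $M$ is written in binary and counts in the size of the instance.

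\begin{definition}[Decomposition~\cite{All16}]
A \emph{decomposition} of $W$ is a network on $S$ and extra variables such that, for every tuple $\ell\in D^S$, the least cost of an extension of $\ell$ is $W(\ell)$. It is \emph{Berge-acyclic} if the incidence graph between its variables and its functions is a forest.
\end{definition}

\section{Tight Decompositions and Linear Formulations}\label{s:form}

Let $u=\sum_i u_i(x_i)$ be a sum of unary functions with values in $\Q\cup\{\infty\}$. It represents the costs received from the rest of a problem, and the values deleted by search. On the undecomposed network $W+u$, VAC gives the bound $\min(W+u)$.

\begin{definition}[Tight decomposition]
Let $0\le\eps<1$. A decomposition $N$ of $W$ is \emph{VAC-tight within $\eps$} if, for every $u$, every witness of $N+u$ has value at least $\min(W+u)-\eps$. It is \emph{OSAC-tight within $\eps$} if, for every $u$, the OSAC bound of $N+u$ is at least $\min(W+u)-\eps$.
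\end{definition}

The network $N$ does not depend on $u$. When the finite unary costs are integers, rounding the bound upwards gives $\min(W+u)$ exactly. The theorem of Allouche et al.\ says that Berge-acyclic decompositions are VAC-tight within $0$.

Encode a tuple by the vector $\chi(\ell)$ with coordinates $\chi(\ell)_{ia}=[\ell_i=a]$. The \emph{convex envelope} $\env(\mu)$ is the least expected value of $W(\ell)$ over random tuples with $\mathbb{E}\chi(\ell)=\mu$. It is $\infty$ if no such random tuple exists. Note that $\env(\chi(\ell))=W(\ell)$.

\begin{definition}[Formulation]
An \emph{$\eps$-formulation} of $W$ is a rational system of linear inequalities in a vector $\mu$, a scalar $t$ and an auxiliary vector $g$, such that:
\begin{enumerate}
\item[(F1)] every tuple $\ell$ with $W(\ell)<\infty$ has a \emph{lift} $g$ for which $(\chi(\ell),W(\ell),g)$ is a solution;
\item[(F2)] every real solution satisfies $t\ge\env(\mu)-\eps$.
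\end{enumerate}
It has \emph{integer lifts} if the vectors $g$ in (F1) can be chosen integral.
\end{definition}

In particular, any rational extended formulation of the epigraph of $\env$ is a $0$-formulation.

\subsection{From decompositions to formulations}

\begin{proposition}\label{p:nec}
A decomposition that is VAC-tight within $\eps$ is OSAC-tight within $\eps$. The fractional solutions of a decomposition that is OSAC-tight within $\eps$ define an $\eps$-formulation with integer lifts.
\end{proposition}

\begin{proof}
If $N+u$ has no fractional solution, its OSAC bound is infinite. Otherwise, take an optimal fractional solution and optimal prices. By complementary slackness, the values of positive probability form the active sets of a witness. Its value is the OSAC bound, which proves the first claim.

For the second, let $g$ be a fractional solution of $N$, let $\mu$ be its marginals on $S$, and let $t$ be its cost. An optimal extension of $\ell$ is a $0/1$ lift. Tightness gives $t\ge\min(W+u)-u\cdot\mu-\eps$ for every finite rational $u$. By duality, the supremum of the right-hand side over $u$ is $\env(\mu)-\eps$.
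\end{proof}

\subsection{A normal form for formulations}

\begin{lemma}\label{l:round}
Suppose that $W$ takes only finite values, and let $\eps'>\eps$ be rational. An $\eps$-formulation can be transformed in polynomial time into an $\eps'$-formulation with integer lifts.
\end{lemma}

\begin{proof}
Write the formulation as $F(\mu,t,g)\le h$ with integer data, and let $\phi$ be the largest $\ell_1$-norm of a row of $F$. For an integer $T$, consider the system
\[
F(\mu,t,g'/T)\le h+(\phi/T)\mathbf 1,\qquad \mu\ge0,\qquad \textstyle\sum_a\mu_{ia}=1\ \text{ for all } i .
\]
A lift $g$ of the old system gives the integer lift $g'=\lfloor Tg\rfloor$ of the new one.

By the sensitivity theorem for linear systems~\cite[Theorem~10.5]{Schrijver86}, a point that violates each row of the old system by at most $\phi/T$ is at $\ell_1$-distance at most $\kappa/T$ from a solution $(\bar\mu,\bar t,\bar g)$. Here $\kappa$ has polynomially many bits and does not depend on $T$. A random tuple with marginals $\bar\mu$ can be turned into one with marginals $\mu$ by modifying it with probability at most $\|\mu-\bar\mu\|_1$. Hence $\env(\mu)\le\env(\bar\mu)+M\kappa/T$, and so $t\ge\env(\mu)-\eps-(M+1)\kappa/T$. It suffices to take $T\ge(M+1)\kappa/(\eps'-\eps)$.
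\end{proof}

\begin{lemma}\label{l:bool}
From an $\eps$-formulation with integer lifts, one can compute in polynomial time a system $Aw=b$ and a linear form $t(w)$ with integer coefficients, such that:
\begin{enumerate}
\item[(a)] $A$ is an integer matrix with polynomially bounded entries, $b$ is a $0/1$ vector, and the $\mu_{ia}$ are among the coordinates of $w$;
\item[(b)] if $W(\ell)<\infty$, some $0/1$ solution has $\mu=\chi(\ell)$ and $t(w)=W(\ell)$;
\item[(c)] every solution with $0\le w\le1$ satisfies $t(w)\ge\env(\mu)-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clear denominators and add non-negative slack variables. A rational system with an integer solution has one of polynomial bit length~\cite[Section~17.1]{Schrijver86}, so this holds for the lifts and their slacks. Write $t$ and the slacks in binary, and each coordinate of $g$ as a difference of two binary numbers. Add a bit $w_0$ with the equation $w_0=1$, and use it to make the other equations homogeneous. Now (b) and (c) hold.

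It remains to reduce the coefficients. Consider an equation $\sum_j a_jw_j=0$ on $\nu$ bits, and write $a_j=\sum_{k=0}^{T}2^ka_{jk}$ with $a_{jk}\in\{-1,0,1\}$. Replace it by
\[
\sum_j a_{jk}w_j+c_k=2c_{k+1}\quad(0\le k\le T),\qquad c_0=c_{T+1}=0,
\]
where each other $c_k$ is a difference of two sums of $\nu$ new bits. These equations imply the original one over the reals. Conversely, a $0/1$ solution of the original equation determines the $c_k$. They are integers by downward induction on $k$, and satisfy $|c_k|\le\nu$ by upward induction.
\end{proof}

\section{Virtual Arc Consistency and Linear Equations}\label{s:lin}

In this section, we build a network for $Aw=b$ in which every witness is almost optimal. We first describe its components.

\subsection{Acyclic subnetworks}

The first lemma is the acyclic argument of~\cite{All16}, applied to a part of a network.

\begin{lemma}\label{l:tree}
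Let $N'$ be obtained from $N$ by replacing a function $f$ with a Berge-acyclic decomposition whose extra variables are new. Every witness of $N'$ induces a witness of $N$ with the same value and the same active sets on the variables of $N$.
\end{lemma}

\begin{proof}
Let $p_{f,v}$ be the sum of the prices on $v$ of the functions of the decomposition. Starting from any active value, choose supports outwards along the tree, and treat the other components of the forest in the same way. We obtain an assignment of active values that minimizes all the priced functions of the decomposition at once. Prices on extra variables cancel, so its restriction minimizes $f^p$, and $\min f^p$ is the sum of their minima.
\end{proof}

In particular, a null unary function can be absorbed by another function on its variable. We omit such functions from now on.

\subsection{A single equation}

A variable $v$ is \emph{numerical} if each of its values carries an integer in some interval $[\alpha_v,\beta_v]$. In formulas, $v$ stands for this integer. Given a witness, $\lo(v)$ and $\hi(v)$ denote the smallest and largest integers carried by active values.

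Consider an equation $\sum_v a_vv=b$ with integer data. Its \emph{gadget} contains, for every $v$ and every integer $h$ with $\alpha_v<h\le\beta_v$, exactly $|a_v|$ new Boolean variables called \emph{tokens}. Each such token $\tau$ has the sign $\sigma_\tau$ of $a_v$ and is tied to $v$ by the binary constraint $\tau=[v\ge h]$. The gadget also contains the \emph{counting constraint}
\[
\sum_\tau\sigma_\tau\tau=b',\qquad\text{where } b'=b-\sum_v a_v\alpha_v .
\]
It is clearly a decomposition of the equation. Its purpose is to behave under VAC like a single Lagrange multiplier.

\begin{lemma}\label{l:eq}
Let $N'$ be a network $N$ together with the gadget of $\sum_v a_vv=b$.
\begin{enumerate}
\item[(a)] A fractional solution of $N$ whose means satisfy the equation extends to $N'$ at the same cost.
\item[(b)] For every witness of $N'$, there is $\lambda\in\R$ such that $N+\lambda(\sum_v a_vv-b)$ has a witness with the same value and the same active sets on the variables of $N$. The added term is viewed as unary functions and a constant.
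\item[(c)] For every witness of $N'$, the equation has a real solution with each $v$ in $[\lo(v),\hi(v)]$. For any one variable with $a_v=\pm1$, we may also require $v\le\max(\lo(v),\hi(v)-1)$, or instead $v\ge\min(\hi(v),\lo(v)+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polytope cut out of the unit cube by the counting constraint has integer vertices. In (a), the vector of token means lies in this polytope, so it is the mean of a distribution on solutions of the counting constraint.

(b) Let $\pi_\tau$ be the price of the counting constraint on $\tau$. By integrality and duality, there is $\lambda$ such that every minimizer of the priced counting constraint minimizes each function $\psi_\tau(\tau)=\pi_\tau(\tau)+\lambda\sigma_\tau\tau$ separately. Its minimum is then $\sum_\tau\min\psi_\tau-\lambda b'$, and every active value of $\tau$ minimizes $\psi_\tau$.

The constraint $\tau=[v\ge h]$ has price $-\pi_\tau$ on $\tau$ and some price $\rho_\tau$ on $v$. Every active value of $v$ minimizes $\rho_\tau(v)-\pi_\tau([v\ge h])$ and gives $\tau$ an active value. Adding $\psi_\tau$, we see that it minimizes $\rho_\tau(v)+\lambda\sigma_\tau[v\ge h]$, and that the two minima add up. Sum over the tokens of $v$ and put $\rho_v=\sum_\tau\rho_\tau$. Every active value of $v$ then minimizes $\rho_v(v)+\lambda a_v(v-\alpha_v)$. Giving the price $\rho_v$ to the unary function $\lambda a_vv$ therefore yields a witness. The value is unchanged because $b'+\sum_v a_v\alpha_v=b$.

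(c) A token with $h\le\lo(v)$ has only the active value $1$, and a token with $h>\hi(v)$ has only the active value $0$. Take a support of the counting constraint, and set $v$ to $\alpha_v$ plus the sum of its tokens divided by $|a_v|$. This is a solution in the required intervals. If $a_v=\pm1$ and $\lo(v)<\hi(v)$, we can choose a support in which the token $[v\ge\hi(v)]$ is $0$, or one in which the token $[v\ge\lo(v)+1]$ is $1$.
\end{proof}

\subsection{Numbers with many digits}

Fix positive integers $n$ and $L$, and put
\[
B=16n^2L^2,\qquad G=12nL,\qquad\text{so that}\quad G^2=9B\quad\text{and}\quad nL(G+1)<B .
\]
We represent a number as $z=\sum_{k=0}^L B^{-k}d_k$, with digits $d_0\in\{-11,\ldots,11\}$ and $d_k\in\{0,\ldots,2B-2\}$ for $k\ge1$. Thus $z\in[-11,13]$ and $|d_k|\le2B$. For $s\in\{0,\ldots,B-1\}$, the digits \emph{fit window $s$} if $s\le d_k<s+B-G$ for all $k\ge1$.

\begin{lemma}\label{l:cover}
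For any $\zeta_1,\ldots,\zeta_n\in[-10,10]$, there is one window $s$ such that each $\zeta_j$ is within $B^{-L}$ of a number whose digits fit $s$.
\end{lemma}

\begin{proof}
For each $j$ and $s$, write
\[
\lfloor B^L\zeta_j\rfloor-s(1+B+\cdots+B^{L-1})=d_0B^L+\sum_{k=1}^Le_kB^{L-k},\qquad 0\le e_k<B .
\]
Then $|d_0|\le11$. Modulo $B$, the digit $e_k$ is the corresponding digit of $\lfloor B^L\zeta_j\rfloor$, minus $s$, minus a borrow of $0$ or $1$. So for each pair $(j,k)$, at most $G+1$ choices of $s$ give $e_k\ge B-G$. Since $nL(G+1)<B$, some $s$ avoids all of them. Take $d_k=e_k+s$ for $k\ge1$.
\end{proof}

For $\gamma>0$, the \emph{digit network} $Z_s$ is the expansion of $\gamma(z^2-z)$. It has the binary functions $2\gamma B^{-k-l}d_kd_l$ for $k<l$, and the unary functions $\gamma(B^{-2k}d_k^2-B^{-k}d_k)$. For $k\ge1$, the latter are set to $\infty$ outside window $s$. The next lemma shows that a witness of this network pays for any uncertainty on its digits.

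\begin{lemma}\label{l:digit}
Let $\varphi$ be a linear form in the digits, and consider a witness of $Z_s+\varphi$. Put
\[
\bar d_k=\frac{\lo(d_k)+\hi(d_k)}2,\qquad \bar z=\sum_kB^{-k}\bar d_k,\qquad \Delta=\sum_kB^{-k}\bigl(\hi(d_k)-\lo(d_k)\bigr).
\]
The value of the witness is at least $\gamma\bigl(\bar z^2-\bar z+\Delta^2/(4B)\bigr)+\varphi(\bar d)$.
\end{lemma}

\begin{proof}
We start with the exchange argument used for submodular networks~\cite{Werner07}. The binary function on $(d_k,d_l)$ has supports $(\hi(d_k),a)$ and $(a',\lo(d_l))$. Since $(\hi(d_k)-a')(a-\lo(d_l))\ge0$, the tuples $(\hi(d_k),\lo(d_l))$ and $(a',a)$ have no larger total priced cost. Hence $(\hi(d_k),\lo(d_l))$ is a minimizer, and by symmetry so is $(\lo(d_k),\hi(d_l))$.

Average each priced binary function over these two tuples, and each priced unary function over $\lo(d_k)$ and $\hi(d_k)$. All prices cancel. With $e_k=B^{-k}(\hi(d_k)-\lo(d_k))$, the value equals
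\[
\gamma(\bar z^2-\bar z+Q/4)+\varphi(\bar d),\qquad\text{where } Q=\sum_ke_k^2-2\sum_{k<l}e_ke_l .
\]
We must show $Q\ge\Delta^2/B$. This is clear if $\Delta=0$. Otherwise, let $k$ be the first index with $e_k>0$, so that $e_k\ge B^{-k}$. Put $e_{L+1}=0$ and $T=\sum_{l\ge k+2}e_l$. Active digits lie in the window, so $e_{k+1}\le(1-G/B)e_k$ and $T\le e_k/B$. Therefore $\Delta\le2e_k$, and
\[
Q\ge(e_k-e_{k+1})^2-2(e_k+e_{k+1})T-T^2\ge e_k^2\Bigl(\frac{G^2}{B^2}-\frac4B-\frac1{B^2}\Bigr)\ge\frac{4e_k^2}B\ge\frac{\Delta^2}B .\qedhere
\]
\end{proof}

\subsection{A system of equations}

\begin{theorem}\label{thm:sys}
Let $A$ be an integer $m\times n$ matrix whose rows have $\ell_1$-norm at most an integer $K\ge1$. Let $b\in\{0,1\}^m$ and let $\eps>0$ be rational. In time polynomial in $n$, $m$, $K$ and the bit length of $\eps$, one can build a binary network $H$, containing Boolean variables $w_1,\ldots,w_n$, such that:
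\begin{enumerate}
\item[(a)] $H$ is a decomposition of the constraint $Aw=b$;
\item[(b)] for every $c\in\R^n$ and every witness of $H+\sum_jc_jw_j$, there is $w^\circ\in\R^n$ with $Aw^\circ=b$ and $\lo(w_j)\le w^\circ_j\le\hi(w_j)$ for all $j$, such that the value of the witness is at least $c\cdot w^\circ-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be the matrix with $q=n+m$ rows obtained by placing the identity above $A$. Let $L$ be the least integer with $16^{L-1}>(n+1)K^{n+1}$, take $B$ and $G$ as above, and put
\[
R=4KB+2,\qquad \gamma=\frac{\eps}{122n},\qquad E=\frac{\gamma B^{-2L}}2,\qquad \eta=\frac{E}{4q(L+1)R^2}.
\]

\medskip\noindent\emph{Construction.}
For each window $s$, we define a network $N_s$. It has one copy of $Z_s$ for each $j\le n$, with digits $d_{jk}$ representing a number $z_j$. For $i\le q$ and $0\le k\le L$, it has a \emph{carry} $r_{ik}\in\{-R,\ldots,R\}$ with unary cost $\eta r_{ik}(r_{ik}-1)$, and the gadget of the equation
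\begin{equation}\label{e:carry}
r_{i,k+1}=B(r_{ik}-D_{ik}),\qquad\text{where } D_{ik}=\sum_jC_{ij}d_{jk}\ \text{ and }\ r_{i,L+1}=0 .
\end{equation}
These equations say that $r_{ik}=\sum_{l\ge k}B^{k-l}D_{il}$, and in particular that $r_{i0}=C_iz$. Note that $|D_{ik}|\le2KB$. To make $N_s$ connected, we add one variable with a single value to the scope of the unary functions on digits and carries. Prices on it are constants that cancel, so we ignore it when analyzing $N_s$.

All the $N_s$ have the same variables and scopes. We merge them into a network $U$, in which a value of $v$ is a pair $(s,a)$ with $a\in D(v)$. The first component is the \emph{tag}, and the pair carries the integer $a$. A function of $U$ agrees with the corresponding function of $N_s$ when all its arguments have tag $s$, and is $\infty$ when their tags differ.

Put $\omega=(w_1,\ldots,w_n,b_1,\ldots,b_m)$. The network $H_0$ consists of $U$, the variables $w_j$, and the gadgets of the \emph{outer equations} $r_{i0}=\omega_i$ for $i\le q$.

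A counting constraint, tagged or not, decomposes into a chain of ternary constraints on partial sums, tagged if necessary. A ternary constraint decomposes into three binary ones, by means of a new variable ranging over its tuples. Both decompositions are Berge-acyclic. Applying them to $H_0$ gives the binary network $H$. The numbers $L$, $B$ and $R$ are polynomially bounded and all costs have polynomial bit length, so $H$ is built in polynomial time. By Lemma~\ref{l:tree}, it suffices to prove (a) and (b) for $H_0$.

\medskip\noindent\emph{Proof of (a).}
In an assignment of finite cost, all equations hold, so $z=w$ and $Aw=b$. The terms $\gamma(z_j^2-z_j)$ vanish and the carries have non-negative costs. Conversely, if $Aw=b$, take tag $0$, $d_{j0}=w_j$ and $r_{i0}=\omega_i$, and set all other digits and carries to $0$. This assignment costs $0$.

\medskip\noindent\emph{Proof of (b), step 1: separating the windows.}
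Fix a witness, of value $V_{\mathrm{tot}}$. Apply Lemma~\ref{l:eq}(b) to each outer equation, and call the multipliers $y_i$. Each $w_j$ is now isolated, with cost $(c_j-y_j)w_j$, and its active values minimize this cost. What remains is a witness of $U+\sum_iy_ir_{i0}$, of some value $V$, and
\begin{equation}\label{e:total}
V_{\mathrm{tot}}=V+\sum_{j\le n}\min_{w_j\in\{0,1\}}(c_j-y_j)w_j-\sum_{i\le m}y_{n+i}b_i .
\end{equation}
Put $N_s^y=N_s+\sum_iy_ir_{i0}$. Restricting all functions and prices to one tag can only increase the minima. Hence
\begin{equation}\label{e:weak}
V\le\text{the cost of any fractional solution of }N_s^y,\quad\text{for every window }s .
\end{equation}
A support uses a single tag and $U$ is connected, so the same tags occur in the active sets of all its variables. We call them the \emph{active tags}. If $s$ is active, every function has a support with tag $s$. Restriction to $s$ therefore gives a witness of $N_s^y$ of value $V$. We write $\lo_s$ and $\hi_s$ for its bounds.

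Define $z^*\in\R^n$ by $(C^{\mathsf T}y)_j=\gamma(1-2z_j^*)$. This point does not depend on the tag, and
\begin{equation}\label{e:square}
\gamma(z_j^2-z_j)+(C^{\mathsf T}y)_jz_j=\gamma(z_j-z_j^*)^2-\gamma(z_j^*)^2 .
\end{equation}

\medskip\noindent\emph{Step 2: one active tag.}
Fix an active tag $s$, and apply Lemma~\ref{l:eq}(b) to all equations~\eqref{e:carry} in $N_s^y$. Scale the multipliers so that the added terms are $\lambda_{ik}B^{-k}(D_{ik}+r_{i,k+1}/B-r_{ik})$. The network splits into $n$ digit networks and isolated carries, whose values add up to $V$. With $\lambda_{i,-1}=y_i$, the cost of $r_{ik}$ is
\[
\eta r_{ik}(r_{ik}-1)+\kappa_{ik}r_{ik},\qquad\text{where } \kappa_{ik}=B^{-k}(\lambda_{i,k-1}-\lambda_{ik}).
\]
This cost is strictly convex and all active values minimize it, so
\begin{equation}\label{e:width}
\hi_s(r_{ik})\le\lo_s(r_{ik})+1 .
\end{equation}

Let $D_{ik}^+$ be the maximum of $D_{ik}$ when each digit ranges between its $\lo_s$ and its $\hi_s$. The variable $r_{i,k+1}$ has coefficient $1$ in~\eqref{e:carry}. Lemma~\ref{l:eq}(c) and~\eqref{e:width} thus give
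\[
\lo_s(r_{i,k+1})\ge B\bigl(\lo_s(r_{ik})-D_{ik}^+\bigr),
\]
where the left-hand side is $0$ for $k=L$. By downward induction, $\lo_s(r_{ik})\le\sum_{l\ge k}B^{k-l}D_{il}^+\le4KB$. The symmetric lower bound holds for $\hi_s(r_{ik})$. This has two consequences. First, let $\bar z_j$ and $\Delta_j$ be the quantities of Lemma~\ref{l:digit} for the $j$th digit network. Taking $k=0$ gives
\begin{equation}\label{e:read}
\lo_s(r_{i0})\le C_i\bar z+\tfrac12\sum_j|C_{ij}|\Delta_j,\qquad
\hi_s(r_{i0})\ge C_i\bar z-\tfrac12\sum_j|C_{ij}|\Delta_j .
\end{equation}
Second, by~\eqref{e:width}, every active carry value has absolute value at most $R-1$. Comparing its cost with those of its two neighbors gives $|\kappa_{ik}|\le2\eta R$. The carries therefore contribute at least $-2q(L+1)\eta R^2=-E/2$ to $V$. Summing a geometric series also gives $B^{-k}|\lambda_{ik}-y_i|\le4\eta R$.

The linear form added to the $j$th digit network is $\varphi_j=\sum_{i,k}\lambda_{ik}B^{-k}C_{ij}d_{jk}$. For real digits with $|d_{jk}|\le2B$, it differs from $(C^{\mathsf T}y)_jz_j$ by at most
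\[
E_j=8\eta RB(L+1)\sum_i|C_{ij}| ,
\]
and $\sum_jE_j\le E/2$ because $4KB\le R$. Let $V_j$ be the value of this digit network. It is at most the cost of any assignment. So Lemma~\ref{l:digit} and~\eqref{e:square} give, for every number $z$ whose digits fit $s$,
\begin{equation}\label{e:one}
\gamma\Bigl((\bar z_j-z_j^*)^2+\frac{\Delta_j^2}{4B}\Bigr)-E_j\ \le\ V_j+\gamma(z_j^*)^2\ \le\ \gamma(z-z_j^*)^2+E_j .
\end{equation}
Summing the left inequalities and adding the carries, we get
\begin{equation}\label{e:lower}
V\ge\gamma\sum_j\Bigl((\bar z_j-z_j^*)^2+\frac{\Delta_j^2}{4B}\Bigr)-\gamma\|z^*\|_2^2-E .
\end{equation}

\medskip\noindent\emph{Step 3: $z^*$ lies in $[-10,10]^n$.}
Suppose $z_j^*>10$, and let $s$ be any active tag. The digits $(9,s,\ldots,s)$ fit $s$ and represent some $z\in[9,10)$. Since $2E_j\le\gamma$, inequality~\eqref{e:one} gives $|\bar z_j-z_j^*|\le z_j^*-z+1$, so $\bar z_j\ge8$. The highest active digits represent $\bar z_j+\Delta_j/2\le13$. Hence $\bar z_j-\Delta_j/2\ge3$. By~\eqref{e:read} for row $j$ and by~\eqref{e:width}, $\lo_s(r_{j0})\ge2$. This holds for every active tag, which contradicts Lemma~\ref{l:eq}(c) for the outer equation $r_{j0}=w_j$.

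If $z_j^*<-10$, use the digits $(-10,s,\ldots,s)$. We obtain $\bar z_j\le-8$, then $\bar z_j+\Delta_j/2\le-5$, and finally $\hi_s(r_{j0})\le-4$ for every active tag. This is again a contradiction.

\medskip\noindent\emph{Step 4: $z^*$ almost solves the system.}
By Lemma~\ref{l:cover}, some window $s'$, not necessarily active, represents a vector $z$ with $\|z-z^*\|_\infty\le B^{-L}$. Fix these digits, and give each carry a distribution with mean $\sum_{l\ge k}B^{k-l}D_{il}\in[-R,R]$. By Lemma~\ref{l:eq}(a), this extends to a fractional solution of $N_{s'}^y$. The terms $\eta r_{ik}(r_{ik}-1)$ cost at most $E/2$ in total. From~\eqref{e:weak} and~\eqref{e:square},
\[
V\le\gamma nB^{-2L}-\gamma\|z^*\|_2^2+E .
\]
So, for every active tag, the sum in~\eqref{e:lower} is at most $(n+1)B^{-2L}$. It follows that
\[
|\bar z_j-z_j^*|+\Delta_j/2\le(1+\sqrt B)\sqrt{n+1}\,B^{-L}\le B^{1-L}.
\]
With $\theta=KB^{1-L}$, inequalities~\eqref{e:read} give $\lo_s(r_{i0})\le C_iz^*+\theta$ and $\hi_s(r_{i0})\ge C_iz^*-\theta$. We claim that
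\begin{equation}\label{e:near}
\lo(\omega_i)-\theta\le C_iz^*\le\hi(\omega_i)+\theta\qquad\text{for all } i\le q,
\end{equation}
where $\lo$ and $\hi$ of a constant are that constant. If the left inequality failed, integrality and~\eqref{e:width} would give $\lo_s(r_{i0})\le\lo(\omega_i)-1$ and $\hi_s(r_{i0})\le\lo(\omega_i)$ for every active tag. In the original witness, we would then have $\max(\lo(r_{i0}),\hi(r_{i0})-1)<\lo(\omega_i)$. This contradicts Lemma~\ref{l:eq}(c) for $r_{i0}=\omega_i$. The right inequality is symmetric.

\medskip\noindent\emph{Step 5: an exact solution.}
Suppose that the system $\lo(\omega_i)\le C_iz\le\hi(\omega_i)$, $i\le q$, has no real solution. By Farkas' lemma and Cramer's rule, a combination of at most $n+1$ of its inequalities, with positive integer multipliers, reads $0\le\beta$ for an integer $\beta\le-1$. The multipliers are absolute values of subdeterminants of $C$, so they are at most $K^n$. Evaluating this combination at $z^*$ with~\eqref{e:near} gives $(n+1)K^n\theta\ge1$, contrary to the choice of $L$.

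The system thus has a solution $w^\circ$. Each $w_j^\circ$ lies between minimizers of $(c_j-y_j)w_j$, and $Aw^\circ=b$. So~\eqref{e:total} becomes
\[
V_{\mathrm{tot}}=V+c\cdot w^\circ-(C^{\mathsf T}y)\cdot w^\circ .
\]
By step~3, $|(C^{\mathsf T}y)_j|\le21\gamma$, and~\eqref{e:lower} gives $V\ge-100n\gamma-E$. Since $0\le w^\circ\le1$ and $E\le\gamma$, we conclude that $V_{\mathrm{tot}}\ge c\cdot w^\circ-122n\gamma=c\cdot w^\circ-\eps$.
\end{proof}

\section{Building VAC-tight Decompositions}\label{s:main}

\begin{theorem}\label{thm:main}
Let $W$ take values in $\{0,\ldots,M\}\cup\{\infty\}$, and let $0\le\eps<\eps'<1$ be rational. Suppose that an $\eps$-formulation of $W$ is given, and that either it has integer lifts or $W$ takes only finite values. Then a binary decomposition of $W$ that is VAC-tight within $\eps'$ can be computed in time polynomial in the bit lengths of the formulation, $M$, $\eps$ and $\eps'$. Its costs are rational or infinite, and its constant may be negative.
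\end{theorem}

\begin{proof}
By Lemma~\ref{l:round}, after increasing $\eps$ to $(\eps+\eps')/2$ if necessary, we may assume integer lifts. Take $Aw=b$ and $t(w)$ from Lemma~\ref{l:bool}. Let $H$ be the network of Theorem~\ref{thm:sys} for the error $\eps'-\eps$. The network $N$ consists of $H$, the unary functions that make up $t(w)$, and the binary \emph{links} $\mu_{ia}=[x_i=a]$.

We first check that $N$ is a decomposition. The least cost of an extension of $\ell$ is the minimum of $t(w)$ over the $0/1$ solutions with $\mu=\chi(\ell)$. By Lemma~\ref{l:bool}(c), every such solution has $t(w)\ge W(\ell)-\eps$, and hence $t(w)\ge W(\ell)$ because $t(w)$ is an integer. In particular there is no such solution when $W(\ell)=\infty$. Otherwise, Lemma~\ref{l:bool}(b) gives equality.

Now consider a witness of $N+u$. Let $\pi_{ia}$ be the price on $\mu_{ia}$ of its link, extended to an affine function on $\R$. Let $V_i$ be the sum of the priced minima of $u_i$ and of the links on $x_i$. Prices on $x_i$ cancel, so
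\begin{equation}\label{e:star}
V_i=u_i(a)+\sum_{a'}\pi_{ia'}([a=a'])\qquad\text{for every } a\in\act(x_i).
\end{equation}
Remove the links and $u$, and add the unary functions $-\pi_{ia}$ with prices $\pi_{ia}$. This gives a witness of $H+t(w)-\sum_{i,a}\pi_{ia}(\mu_{ia})$, of some value $V'$. The original value is $V'+\sum_iV_i$. Theorem~\ref{thm:sys}(b) provides a solution $w^\circ$, with $\mu$-coordinates $\mu^\circ$, such that
\[
V'\ge t(w^\circ)-\sum_{i,a}\pi_{ia}(\mu^\circ_{ia})-(\eps'-\eps).
\]
By Lemma~\ref{l:bool}(c), there is a random tuple $\ell$ with marginals $\mu^\circ$ and $\mathbb{E}W(\ell)\le t(w^\circ)+\eps$. If $\mu^\circ_{ia}>0$, then $1$ is an active value of $\mu_{ia}$, so $a$ is an active value of $x_i$. We can therefore average~\eqref{e:star} over $a=\ell_i$, which gives $V_i=\mathbb{E}u_i(\ell_i)+\sum_a\pi_{ia}(\mu^\circ_{ia})$. Adding up,
\[
V'+\sum_iV_i\ge\mathbb{E}\bigl(W(\ell)+u(\ell)\bigr)-\eps'\ge\min(W+u)-\eps' .\qedhere
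\]
\end{proof}

\begin{corollary}\label{cor:iff}
For a global cost function with non-negative integer or infinite values, the following are equivalent. In each item, $\eps<1$ is some constant, and the object must be computable from the instance in polynomial time.
\begin{enumerate}
\item Every instance has a binary decomposition that is VAC-tight within $\eps$.
\item Every instance has a bounded-arity decomposition that is VAC-tight within $\eps$.
\item Every instance has a bounded-arity decomposition that is OSAC-tight within $\eps$.
\item Every instance has an $\eps$-formulation with integer lifts.
\end{enumerate}
If the function takes only finite values, the words ``with integer lifts'' can be dropped.
\end{corollary}

\begin{proof}
The first item implies the second. Proposition~\ref{p:nec} gives the next two implications, and Theorem~\ref{thm:main} closes the cycle.
\end{proof}

The negative constant can always be made small. Applying optimal prices to $N$ preserves tightness and yields non-negative functions with $W_\varnothing\ge\min W-\eps'>-1$. So $W+1$, which has the same optimal tuples as $W$, gets a VAC-tight decomposition with no negative cost at all.

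\section{Relation with DAG-filterability and Projection-Safety}\label{s:rel}

We call a global cost function \emph{VAC-decomposable} when it satisfies the conditions of Corollary~\ref{cor:iff}. Berge-acyclic decomposable functions are VAC-decomposable by~\cite{All16}.

\subsection{Filtering DAGs and flows}

A \emph{$(\min,\oplus)$-filter} for $W$ is a rooted DAG whose vertices are cost functions, with $W$ at the root and non-negative unary functions at the leaves. Each internal vertex is either the sum of children with disjoint scopes, or the minimum of children with identical scopes. These are the two kinds of aggregation proved safe in~\cite{All16}, where a polynomial filter of this form is built for \gc{W\_Grammar}$^{var}$. We do not consider other aggregators.

\begin{corollary}\label{cor:dag}
A global cost function with $(\min,\oplus)$-filters computable in polynomial time is VAC-decomposable, within any fixed $\eps>0$.
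\end{corollary}

\begin{proof}
We use the formulation of dynamic programs by flows due to Martin, Rardin and Campbell~\cite{MRC90}. The root receives one unit of flow, and every other vertex receives the total flow of its incoming arcs. A sum vertex sends the whole amount it receives to each child. A minimum vertex divides it among its children, and a leaf divides it among its finite-cost values. All amounts are non-negative. Let $\mu_{ia}$ be the total amount given to $a$ by leaves on $x_i$, and let $t$ be the total cost of the amounts at the leaves.

For a tuple of finite cost, following a best child at each minimum vertex gives a $0/1$ lift. Conversely, given a real solution, descend from the root. Visit all children of a sum vertex, and choose at random in proportion to the flow at minimum vertices and leaves. The conditions on scopes ensure that each vertex is visited at most once and each variable is assigned exactly once. By induction from the root, the probability of visiting a vertex is its flow. The resulting random tuple has marginals $\mu$, and its cost under $W$ is at most the sum of the chosen leaf costs. Hence $\env(\mu)\le t$, and Theorem~\ref{thm:main} applies.
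\end{proof}

A \emph{flow model} of $W$, in the spirit of~\cite{HPR06,LL12}, is a flow network with finite integer bounds, supplies and costs, together with a set of arcs for each pair $(i,a)$. Let $\mu_{ia}$ be the total flow on this set. We require that every feasible integer flow has $\mu=\chi(\ell)$ for some tuple $\ell$, and that $W(\ell)$ is the least cost of such a flow.

\begin{corollary}\label{cor:flow}
A global cost function with flow models computable in polynomial time is VAC-decomposable, within any fixed $\eps>0$.
\end{corollary}

\begin{proof}
Every feasible flow is a convex combination of feasible integer flows. The flow constraints, with $t$ equal to the cost, are thus a $0$-formulation with integer lifts.
\end{proof}

\begin{example}
Let each variable $x_i$ send one unit through one of the nodes $(i,a)$, and from there to a value node $a'$ at cost $[a\ne a']$. Bounding the flow through each value node by $1$ models \gc{W\_AllDifferent}$^{var}$. Using the prescribed cardinality bounds instead models \gc{W\_GCC}$^{var}$. Both functions are therefore VAC-decomposable.
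\end{example}

\subsection{Tractable projection-safety}

Let \gc{SymmetricAllDifferent} be the constraint on an even number $n$ of variables $x_i\in\{1,\ldots,n\}\setminus\{i\}$ which requires that $x_i=j$ if and only if $x_j=i$. Its solutions are the perfect matchings of the complete graph.

\begin{theorem}\label{thm:safe}
Every VAC-decomposable global cost function is tractable projection-safe. The converse fails: \gc{SymmetricAllDifferent} is tractable projection-safe, but all its OSAC-tight decompositions have size $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
With the integer costs of~\cite{All16}, unary EPTs turn $W$ into $W+u$, where $u$ has integer or infinite values. Its minimum is the OSAC bound of $N+u$ rounded upwards, which linear programming computes in polynomial time.

For \gc{SymmetricAllDifferent}, minimizing $W+u$ is a weighted perfect matching problem, which is polynomial~\cite{Edmonds65}. By Proposition~\ref{p:nec}, (F1) and (F2), the fractional solutions of an OSAC-tight decomposition project exactly onto the perfect matching polytope. Rothvoss~\cite{Rothvoss17} proved that any polytope with this projection needs $2^{\Omega(n)}$ inequalities.
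\end{proof}

Together with Corollary~\ref{cor:dag}, this strengthens the projection-safety theorem of~\cite{All16} for $(\min,\oplus)$-filters.

\subsection{The role of the error and of the constant}

Corollary~\ref{cor:flow} may seem to conflict with the lower bound of Bessiere et al.~\cite{BKNW09}. Their reduction to monotone circuits does apply as soon as either of our two allowances is withdrawn.

\begin{theorem}\label{thm:limit}
Let $W$ be a function of $n$ variables with domain $\{1,\ldots,n\}$ that is $0$ on permutations and at least $1$ elsewhere. Let $N$ be a decomposition of $W$ that is VAC-tight within $\eps<1$. If $\eps=0$, or if all functions of $N$ including $W_\varnothing$ are non-negative, then $N$ has size at least $2^{n^{1/3-o(1)}}$. The same bound holds for every $(\min,\oplus)$-filter of $W$.
\end{theorem}

\begin{proof}
Cavalar et al.~\cite{CGRSS25} proved that a monotone circuit deciding whether a subgraph $\Gamma$ of $K_{n,n}$ has a perfect matching has size at least $2^{n^{1/3-o(1)}}$. We build such a circuit.

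In both cases we may assume that all functions of $N$ are non-negative and that $W_\varnothing=0$. When $\eps=0$, this follows by applying optimal prices, since the OSAC bound is $0$. Let $u_i(a)$ be $0$ if $(i,a)$ is an edge of $\Gamma$ and $\infty$ otherwise. If $\Gamma$ has a perfect matching, then $N+u$ has an assignment of cost $0$, so its zero-cost tuples have a non-empty arc consistent closure. Conversely, a non-empty closure gives a witness of value $0$. Then $\min(W+u)\le\eps<1$, so $\Gamma$ has a perfect matching.

The closure is computed in rounds. A value survives a round if each function on its variable has a zero-cost tuple of surviving values that contains it. This rule is monotone, and the number of rounds is at most the number of values. We obtain a monotone circuit of size polynomial in that of $N$.

For a filter, replace each minimum by a disjunction and each sum by a conjunction. Replace a leaf on $x_i$ by the disjunction of the edges $(i,a)$ for which it has cost $0$. The resulting circuit decides whether $\min(W+u)=0$.
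\end{proof}

Thus \gc{W\_AllDifferent}$^{var}$ is VAC-decomposable, although it has neither a polynomial Berge-acyclic decomposition nor a polynomial $(\min,\oplus)$-filter.

\section{Conclusion}\label{s:conc}

We have characterized the integer-valued global cost functions that can be decomposed, with rational costs and a possibly negative constant, so that VAC loses less than one unit of cost. They are those whose convex envelope has a polynomial approximate linear formulation, with integer lifts if infinite costs occur. In this sense VAC and OSAC can handle the same functions. The class strictly extends Berge-acyclic decomposability and $(\min,\oplus)$-filterability, and lies strictly inside tractable projection-safety.

Several questions remain. Our results concern exact VAC closures, and say nothing about directional consistencies or about the number of iterations needed to reach a closure. It would be useful to have much smaller decompositions for specific functions. Finally, we do not know which functions have polynomial decompositions that are VAC-tight within $0$, and in particular whether \gc{W\_Grammar}$^{var}$ is one of them.

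\begin{thebibliography}{99}

\bibitem{All16} D.~Allouche, C.~Bessiere, P.~Boizumault, S.~de Givry, P.~Gutierrez, J.H.M.~Lee, K.L.~Leung, S.~Loudni, J.-P.~M\'etivier, T.~Schiex, Y.~Wu. Tractability-preserving transformations of global cost functions. \emph{Artificial Intelligence} 238, 2016. Extended version: arXiv:1502.02414.

\bibitem{Bertsekas88} D.P.~Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Annals of Operations Research} 14, 1988.

\bibitem{BKNW09} C.~Bessiere, G.~Katsirelos, N.~Narodytska, T.~Walsh. Circuit complexity and decompositions of global constraints. In \emph{Proc.\ IJCAI}, 2009.

\bibitem{CGRSS25} B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, D.~Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

\bibitem{Cooper10} M.C.~Cooper, S.~de Givry, M.~Sanchez, T.~Schiex, M.~Zytnicki, T.~Werner. Soft arc consistency revisited. \emph{Artificial Intelligence} 174, 2010.

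\bibitem{DW20} T.~Dlask, T.~Werner. A class of linear programs solvable by coordinate-wise minimization. In \emph{Proc.\ LION}, 2020. arXiv:2001.10467.

\bibitem{Edmonds65} J.~Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards} 69B, 1965.

\bibitem{HM85} D.S.~Hochbaum, W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32, 1985.

\bibitem{HPR06} W.-J.~van Hoeve, G.~Pesant, L.-M.~Rousseau. On global warming: flow-based soft global constraints. \emph{Journal of Heuristics} 12, 2006.

\bibitem{LL12} J.H.M.~Lee, K.L.~Leung. Consistency techniques for flow-based projection-safe global cost functions in weighted constraint satisfaction. \emph{Journal of Artificial Intelligence Research} 43, 2012.

\bibitem{LLS14} J.H.M.~Lee, K.L.~Leung, Y.W.~Shum. Consistency techniques for polytime linear global cost functions in weighted constraint satisfaction. \emph{Constraints} 19, 2014.

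\bibitem{MRC90} R.K.~Martin, R.L.~Rardin, B.A.~Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Operations Research} 38, 1990.

\bibitem{MGK25} P.~Montalbano, S.~de Givry, G.~Katsirelos. Virtual arc consistency for linear constraints in cost function networks. arXiv:2509.17706, 2025.

\bibitem{Nesterov05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming} 103, 2005.

\bibitem{PW15} D.~Pr\r{u}\v{s}a, T.~Werner. Universality of the local marginal polytope. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 37, 2015.

\bibitem{Rothvoss17} T.~Rothvoss. The matching polytope has exponential extension complexity. \emph{Journal of the ACM} 64, 2017.

\bibitem{Schrijver86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Werner07} T.~Werner. A linear programming approach to max-sum problem: a review. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 29, 2007.

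\end{thebibliography}

\end{document}
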